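\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{tcolorbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\tcolorboxenvironment{theorem}{colback=green!8!white,colframe=black}
\tcolorboxenvironment{proposition}{colback=green!8!white,colframe=black}
\tcolorboxenvironment{corollary}{colback=green!8!white,colframe=black}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Fam}{\mathfrak{F}}
\newcommand{\fit}{\mathsf{R}}

\begin{document}
\title{Self-Distillation Attains the Optimal Oracle-Efficient Rate\\ in Smooth Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For regression over a class with metric entropy $\epsilon^{-p}$ and $p>2$, least squares guarantees only the rate $n^{-1/p}$, whereas the minimax rate is $n^{-2/(2+p)}$. The general estimators that attain the minimax rate search through exponentially large nets. We ask how much of this gap can be closed by a learner that accesses the class only through a least squares solver. We answer the question for unit balls of Banach spaces that are uniformly smooth of power type $q\in(1,2]$. The best rate attainable with polynomially many calls is $n^{-\min\{2/(2+p),\,q/p\}}$, up to constants and up to one logarithm on the curve where the two exponents agree. In particular, the minimax rate is attainable for every $p$ when $q=2$. Our learner repeatedly refits penalized least squares to its own predictions. It works for every input distribution and arbitrary bounded noise, and off that curve it makes $O(\log n\log\log n)$ calls. The matching lower bound holds even against $\exp(n^{c})$ calls.
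\end{abstract}

\section{Introduction}

\paragraph{Least Squares on Large Classes.} Suppose that a regression function lies in a bounded class $\F$ whose empirical entropy at scale $\epsilon$ is of order $\epsilon^{-p}$. The minimax squared error from $n$ examples is then of order $n^{-2/(2+p)}$ \cite{YB99,RST17}. Empirical risk minimization (ERM) attains this rate when $p<2$. In the \emph{non-Donsker} regime $p>2$ its guarantee drops to $n^{-1/p}$, and Birg\'e and Massart \cite{BM93} showed that ERM can indeed be suboptimal there. The estimators known to be optimal for general classes are built on nets of exponential size \cite{Birge83,YB99,RST17}, which a solver for ERM does not provide. This leaves a basic question: \emph{which rate can be reached with a least squares solver for $\F$ and no other access to the class?}

\paragraph{Recent Progress.} ERM is optimal for some special non-Donsker classes \cite{Han21}. It is suboptimal for others, including convex and Lipschitz functions in high dimension \cite{KGGS24,RB26}, and \cite{KP22} designed a different estimator for convex regression. Kur, Putterman and Rakhlin \cite{KPR23} proved under mild conditions that the variance of ERM over a convex class is at most of the minimax order, so that any loss is due to bias. Their result does not say how to remove the bias. The closest algorithmic work is by Neykov \cite{Ney25}, who comes within polylogarithmic factors of the minimax risk in polynomial time over symmetric convex bodies of type 2. His method needs an additional oracle that approximately maximizes quadratic forms over the body. Sign- and permutation-invariant norm balls are treated in \cite{Ney26}. For the general classes studied here, we know of no earlier guarantee better than $n^{-1/p}$ from a least squares solver alone.

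\paragraph{Self-Distillation.} Retraining a model on its own predictions is known as self-distillation \cite{Fur18}. With a Hilbert norm as the penalty, successive rounds multiply spectral filters and suppress the directions with small eigenvalues \cite{MFB20}. A uniformly bounded Hilbert ball has entropy $O(\epsilon^{-2})$, however. Bounded classes with $p>2$ therefore involve other norms, for which the fit is nonlinear in the labels and has no spectral description.

\paragraph{Contributions.} Let $\F$ be the unit ball of a Banach space that is uniformly smooth of power type $q\in(1,2]$. For $p>2$ we show that the \textbf{optimal rate of oracle-efficient regression} is
\[
n^{-2/(2+p)}\quad\text{if } p(2-q)<2q,
\qquad\qquad
n^{-q/p}\quad\text{if } p(2-q)>2q .
\]
On the boundary between the two cases our bounds differ by a factor $\log n$. The \textbf{upper bound} (Theorem~\ref{thm:main}) improves on $n^{-1/p}$ by a power of $n$ for every $p>2$ and $q>1$. It is attained by a proper learner based on self-distillation, for arbitrary input distributions and bounded labels. The \textbf{lower bound} (Theorem~\ref{thm:lower}) allows exponentially many calls to a solver for any convex loss. For $q=2$ and Gaussian noise we also prove a guarantee for \textbf{each individual class}: the risk is within a logarithmic factor of the minimax risk, with no entropy assumption and no quadratic maximization oracle (Theorem~\ref{thm:instance}). The proofs compare the chain of fits started at the data with the chain started at pure noise. The second chain collapses very quickly, while the two chains remain close to translates of each other by the signal.

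\paragraph{Organization.} Section~\ref{sec:setup} defines the classes and the oracles. Section~\ref{sec:sd} analyzes self-distillation on a fixed sample with Gaussian noise, passes to bounded labels and new inputs, and ends with the lower bound. Section~\ref{sec:example} shows in an example why many rounds are needed. All proofs are in the appendix.

\section{Problem Setup}
\label{sec:setup}

For $u,v\in\R^m$ we write $\langle u,v\rangle\triangleq\frac1m\sum_iu_iv_i$ and $|u|\triangleq\langle u,u\rangle^{1/2}$. We denote by $N(\mathcal A,\epsilon)$ the least number of closed $|\cdot|$-balls of radius $\epsilon$ that cover $\mathcal A\subset\R^m$, and by $\Pi_{\mathcal A}$ the projection onto a closed convex set $\mathcal A$. Suprema and oracle answers are assumed to be measurable.

The learner receives $n$ independent copies of a pair $(X,Y)\sim P$ in $\mathcal X\times[-1,1]$. We assume that $f^*(x)\triangleq\E[Y\mid X=x]$ belongs to $\F$. The risk of an estimator $\hat f$ is $\E\|\hat f-f^*\|_P^2$, where $\|g\|_P^2\triangleq\E\,g(X)^2$.

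\subsection{Smooth Classes}

Fix $p>0$, $q\in(1,2]$ and $A,S\ge1$. Let $\F$ be the unit ball of a Banach space $(\mathcal B,\|\cdot\|)$ of functions on $\mathcal X$. Its restriction to points $x_1,\dots,x_m$ is
\[
\K\triangleq\{(f(x_1),\dots,f(x_m)):f\in\F\}.
\]
We write $\F\in\Fam(p,q,A,S)$ if all functions in $\F$ take values in $[-1,1]$ and
\begin{align}
\log N(\K,\epsilon)&\le A\epsilon^{-p}
&&\text{for all $m$, all $x_1,\dots,x_m$ and all $\epsilon>0$,}\label{eq:entropy}\\
\|f+g\|^q+\|f-g\|^q&\le2\|f\|^q+2S\|g\|^q
&&\text{for all $f,g\in\mathcal B$.}\label{eq:smooth}
\end{align}
A norm that satisfies \eqref{eq:smooth} is called \emph{$(q,S)$-smooth}. Every norm is $(1,1)$-smooth, so the classical rate $n^{-1/p}$ corresponds to the endpoint $q=1$. The norm of $L^r$ is $(r,1)$-smooth for $1<r\le2$ and $(2,r-1)$-smooth for $2\le r<\infty$, and the same holds for Schatten norms \cite{BCL94}. The property passes to subspaces and quotients.

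For example, a suitably scaled ball of the Sobolev space $W^{s,r}([0,1]^d)$ with $d/r<s<d/2$ has $q=2$ and $p=d/s>2$ \cite{BS67}. Our learner uses no bases, partitions or other structure of such examples.

\subsection{Oracles}

The learner knows $p,q,A,S$, but it has no description of $\F$. It may submit any points $x_i$ and real labels $y_i$. A \emph{penalized call} with parameter $\lambda>0$ returns a minimizer of
\begin{equation}
\label{eq:pen}
\frac1m\sum_{i=1}^m\big(f(x_i)-y_i\big)^2+\lambda\|f\|^q\qquad\text{over } f\in\mathcal B .
\end{equation}
An \emph{ERM call} returns a minimizer of the first term over $\F$. The learner can evaluate the returned function anywhere, and it must succeed however the oracle breaks ties.

\subsection{One Round of Fitting}

Let $\|u\|_\K\triangleq\inf\{\rho>0:u\in\rho\K\}$, which is infinite outside the span of $\K$. Define
\[
\fit_\lambda(y)\triangleq\arg\min_{u\in\R^m}\ |u-y|^2+\lambda\|u\|_\K^q .
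\]

\begin{proposition}
\label{prop:basic}
Let $\K$ be a restriction of $\F\in\Fam(p,q,A,S)$.
\begin{enumerate}
\item[(a)] $\K$ is compact, convex and symmetric, and $\|\cdot\|_\K$ is $(q,S)$-smooth on its span. Every minimizer of \eqref{eq:pen} has the fitted values $\fit_\lambda(y)$.
\item[(b)] $\fit_\lambda$ is odd and $1$-Lipschitz, and $\lambda\|\fit_\lambda(y)\|_\K^q\le|y|^2$.
\item[(c)] For $\eta\in(0,1]$, $O(\log(2/\eta))$ ERM calls suffice to find $u$ with $|u-\fit_\lambda(y)|\le\eta|y|$ and $|u|\le|y|$.
\end{enumerate}
Parts (b) and (c) hold for every compact, convex and symmetric $\K$.
\end{proposition}

\section{Self-Distillation}
\label{sec:sd}

Given penalties $\lambda_1,\dots,\lambda_T$, we fit the labels, replace them by the fitted values, and repeat. The result after $t$ rounds is given by the map
\[
\Phi_t\triangleq\fit_{\lambda_t}\circ\dots\circ\fit_{\lambda_1},
\]
where $\Phi_0$ is the identity. In Sections~\ref{sec:signal}--\ref{sec:instance}, $\K\subset\R^m$ is any compact, convex and symmetric set whose norm is $(q,S)$-smooth. The labels there are $\theta+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_m)$, and we put $\nu\triangleq\sigma/\sqrt m$.

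\subsection{Separating Signal from Noise}
\label{sec:signal}

Although $\Phi_T$ is nonlinear, it almost commutes with translation by a vector of small norm.

\begin{proposition}
\label{prop:signal}
For every $\theta$ in the span of $\K$ and every $z\in\R^m$,
\[
|\Phi_T(\theta+z)-\Phi_T(z)-\theta|^2\le2S\,\|\theta\|_\K^q\sum_{t=1}^T\lambda_t .
\]
\end{proposition}

The bound does not depend on $z$. This is essential, because the noise can have a very large $\K$-norm. It follows that
\begin{equation}
\label{eq:decomp}
\E|\Phi_T(\theta+\xi)-\theta|^2\le2\,\E|\Phi_T(\xi)|^2+4S\,\|\theta\|_\K^q\sum_{t=1}^T\lambda_t .
\end{equation}
It remains to remove pure noise with a small total penalty.

\subsection{Collapse of the Noise}

Let $a_t\triangleq\E|\Phi_t(\xi)|$, so that $a_0\le\sigma$. Kur, Putterman and Rakhlin \cite[Theorem~1 and Remark~1]{KPR23} combine covering with Gaussian concentration to bound the variance of a Lipschitz estimator. We apply their argument to $\Phi_t(\xi)$. This vector is symmetrically distributed, so a bound on its fluctuations is also a bound on its size.

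\begin{proposition}
\label{prop:noise}
Let $\rho_t\triangleq(4a_{t-1}^2/\lambda_t)^{1/q}$ and $\mathcal A_t\triangleq\{u\in\rho_t\K:|u|\le2a_{t-1}\}$. For every $\epsilon>0$,
\[
a_t\le\epsilon+\nu\sqrt{2\log\big(2N(\mathcal A_t,\epsilon)\big)} .
\]
Moreover, $\E|\Phi_t(\xi)|^2\le a_t^2+\nu^2$.
\end{proposition}

Each round thus helps the next. Smaller labels confine the next fit to a smaller multiple of $\K$. That set has less entropy, so the next fit is smaller again. Each round uses a covering at a single scale, and the entropy integral, which diverges for $p>2$, never appears.

\subsection{Number of Rounds}

Put $\delta\triangleq m^{-2/(2+p)}$. Under \eqref{eq:entropy}, Proposition~\ref{prop:noise} leads to the recurrence
\begin{equation}
\label{eq:rec}
a_t^2\le C_0\,\delta\,\max\Big\{1,\Big(\frac{a_{t-1}^2}{\lambda_t}\Big)^{\gamma}\Big\},
\qquad \gamma\triangleq\frac{2p}{q(2+p)},
\end{equation}
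where $C_0$ depends only on $A$ and $\sigma$. If $\gamma<1$, which means $p(2-q)<2q$, this is a contraction on the logarithmic scale, and penalties of total size $O(\delta)$ suffice. If $\gamma>1$, a larger penalty is needed to start the collapse. Define
\[
\psi_m\triangleq
\begin{cases}
m^{-2/(2+p)}&\text{if }\gamma<1,\\
m^{-2/(2+p)}\log(2m)&\text{if }\gamma=1,\\
m^{-q/p}&\text{if }\gamma>1.
\end{cases}
\]

\begin{theorem}
\label{thm:fixed}
Suppose that $\log N(\K,\epsilon)\le A\epsilon^{-p}$ for all $\epsilon>0$. There are penalties $\lambda_1,\dots,\lambda_T$, depending only on $m,p,q,A,\sigma$, such that
\[
\sup_{\theta\in2\K}\E|\Phi_T(\theta+\xi)-\theta|^2\le C_1S\,\psi_m ,
\]
where $C_1$ depends only on $p,q,A,\sigma$. The number of rounds is $O(\log\log m)$ if $\gamma\ne1$ and $O(\log m)$ if $\gamma=1$.
\end{theorem}

When $\gamma<1$ the schedule is simply $\lambda_t=e^{t-T}m^{-2/(2+p)}$.

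\subsection{Advantage of Quadratic Smoothness}
\label{sec:instance}

For $q=2$ we need neither an entropy bound nor knowledge of $S$, because the noise term in \eqref{eq:decomp} can be simulated. Let $T=\lceil\log_2(2m)\rceil$. For $0\le j\le\lceil\log_2(128m)\rceil$, let $\Phi^{j}$ denote $T$ rounds with the constant penalty $\mu_j\triangleq2^j\nu^2$. Draw an independent copy $\xi'$ of the noise, and given labels $y$ set
\[
\hat\jmath\in\arg\min_j\ \big\{|\Phi^{j}(\xi')|+\sqrt{\mu_j}\big\},
\qquad
\hat\theta\triangleq\Pi_\K\big(\Phi^{\hat\jmath}(y)\big).
\]

\begin{theorem}
\label{thm:instance}
Let $\|\cdot\|_\K$ be $(2,S)$-smooth, and let $\mathfrak M\triangleq\inf_{\tilde\theta}\sup_{\theta\in\K}\E|\tilde\theta(\theta+\xi)-\theta|^2$ be the minimax risk over $\K$. The estimator $\hat\theta$ makes $O(\log^2(2m))$ calls, and for a universal constant $C$,
\[
\sup_{\theta\in\K}\E|\hat\theta-\theta|^2\le C\,S\log(2m)\,\mathfrak M .
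\]
\end{theorem}

Quadratic smoothness is a stronger condition than the type-2 condition of \cite{Ney25}. In exchange, Theorem~\ref{thm:instance} needs no quadratic maximization oracle and no semidefinite program.

\subsection{Extension to Bounded Labels}

Proposition~\ref{prop:noise} uses both the symmetry and the concentration of Gaussian noise, and the noise in bounded labels need have neither. We therefore randomize the labels. Given $W\in[-2,2]$, draw an independent $G\sim\mathcal N(0,\sigma^2)$ and set
\begin{equation}
\label{eq:flip}
Z\triangleq
\begin{cases}
\phantom{-}G&\text{with probability }\ \frac12+\frac W4\sin(2G/\sigma^2),\\
-G&\text{otherwise.}
\end{cases}
\end{equation}
This is the usual way to sample a skew-symmetric law \cite{Azz85}. Randomized conversions of discrete data to nearly Gaussian data are also familiar from average-case reductions \cite{BBH18}. What we need is that the conversion error is a small multiple of the \emph{mean} of $W$.

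\begin{proposition}
\label{prop:gauss}
Let $\sigma\ge2$, and let $W\in[-2,2]$ be a random variable with mean $\theta$. Then $Z$ can be coupled with $Z'\sim\mathcal N(\theta,\sigma^2)$ so that $\E(Z-Z')^2\le24\,\theta^2/\sigma^2$.
\end{proposition}

If $W$ is the residual of an earlier estimate on a fresh example, its conditional mean is the error of that estimate. The conversion then costs only a small fraction of the current error.

\subsection{Generalization Bound}

Fix $\sigma=40$ and $L=\lfloor\log_2(n+1)\rfloor$. Take disjoint batches of sizes $m_k=2^{k-1}$ for $k=1,\dots,L$, and start from $f_0=0$. On batch $k$ the learner does the following.
\begin{enumerate}
\item It applies \eqref{eq:flip} independently to each residual $W_i=Y_i-f_{k-1}(X_i)$, which gives $Z\in\R^{m_k}$.
\item It computes $\Phi_T(Z)$ on the inputs of the batch, with the penalties of Theorem~\ref{thm:fixed}.
\item It obtains $f_k\in\F$ from one ERM call with the labels $f_{k-1}(X_i)+\Phi_T(Z)_i$.
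\end{enumerate}
The output is $f_L$. To pass from a batch to new inputs we use a standard comparison of norms (compare \cite[Theorem~11.2]{GKKW02}), which also needs only one scale.

\begin{proposition}
\label{prop:compare}
Let $\F\in\Fam(p,q,A,S)$ and $f^*\in\F$. For independent copies $X_1,\dots,X_m$ of $X$,
\[
\E\sup_{f\in\F}\Big[\|f-f^*\|_P^2-\frac8m\sum_{i=1}^m(f-f^*)(X_i)^2\Big]\le(16+18A)\,m^{-2/(2+p)} .
\]
\end{proposition}

\begin{theorem}
\label{thm:main}
Let $\F\in\Fam(p,q,A,S)$, and let $P$ be any distribution on $\mathcal X\times[-1,1]$ with $f^*\in\F$. Then
\[
\E\|f_L-f^*\|_P^2\le C\,S\,\psi_n ,
\]
where $C$ depends only on $p,q,A$. The learner makes $O(\log n\log\log n)$ calls if $\gamma\ne1$ and $O(\log^2n)$ calls if $\gamma=1$. The same risk bound can be achieved with ERM calls alone, using $O(\log n)$ times as many calls.
\end{theorem}

\subsection{Self-Distillation versus Other Oracle Algorithms}
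\label{sec:lower}

For $\gamma>1$ the rate in Theorem~\ref{thm:main} is slower than the minimax rate. We now show that no other efficient use of the solver does better, even if the solver is stronger. On a finite domain, a \emph{general call} specifies a convex function $\ell:\R^{\mathcal X}\to[0,\infty)$ and a function $\varphi:[0,\infty)\to[0,\infty]$. The latter must be convex, lower semicontinuous and not identically zero, with $\varphi(0)=0$. The call returns a minimizer of $\ell(f)+\varphi(\|f\|)$. Penalized, constrained and weighted least squares are special cases.

\begin{theorem}
\label{thm:lower}
Let $p>2$, $1<q<2$, $A\ge9(4p)^{p/2}$, $S\ge4p$ and $n\ge2$. Consider a randomized, possibly improper learner on $\mathcal X=\{1,\dots,n\}$ that receives $n$ examples and makes at most
\[
\frac1{64}\exp\Big(\frac{n^{(2-q)/p}}{20p}\Big)
\]
general calls. There are a class $\F\in\Fam(p,q,A,S)$, an oracle for it, and a distribution with uniform inputs, labels in $\{-1,1\}$ and $f^*\in\F$, for which
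\[
\E\|\hat f-f^*\|_P^2\ge\frac{n^{-q/p}}{320\,p}.
\]
\end{theorem}

The hard class is an $\ell_p$ ball stretched in one hidden direction. Hiding a direction is a standard device in oracle lower bounds for convex bodies \cite{BGKKLS01}. Here the stretched norm must remain smooth, and the direction must stay hidden although the data are correlated with it. These two requirements together produce the exponent $q/p$.

\begin{corollary}
\label{cor:rate}
Let $p>2$, $1<q\le2$, $A\ge9(4p)^{p/2}$ and $S\ge4p$, and let $\log^3n\le Q_n\le n^{O(1)}$. If $p(2-q)\ne2q$, the smallest worst-case risk over $\Fam(p,q,A,S)$ of a learner that makes at most $Q_n$ calls is
\[
\Theta\big(n^{-\min\{2/(2+p),\;q/p\}}\big).
\]
If $p(2-q)=2q$, the same holds up to a factor $\log n$.
\end{corollary}

\section{Illustrative Example}
\label{sec:example}

The signal term in \eqref{eq:decomp} depends only on the total penalty, so one might try to spend that total in one round or a few. An ellipsoid shows that this fails. Let $e_1,\dots,e_m$ be orthonormal for $\langle\cdot,\cdot\rangle$, and let
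\[
\|u\|_\K^2=\sum_{k=1}^mk^{2/p}\langle u,e_k\rangle^2 .
\]
This norm is $(2,1)$-smooth, and $\K$ has entropy $O(\epsilon^{-p})$ and minimax risk of order $m^{-2/(2+p)}$. As in \cite{MFB20}, $\Phi_T$ multiplies the $k$th coordinate by $B_k\triangleq\prod_{t=1}^T(1+\lambda_tk^{2/p})^{-1}$.

\begin{proposition}
\label{prop:example}
For this ellipsoid and any fixed penalties $\lambda_1,\dots,\lambda_T>0$,
\[
\sup_{\theta\in\K}\E|\Phi_T(\theta+\xi)-\theta|^2\ge\min\{2^{-2-2/p},\,4^{-T}\sigma^2\}\;m^{-\frac{4T}{(2T+1)p}} .
\]
\end{proposition}

For $T<p/4$ this exceeds the minimax risk by a power of $m$. No number of rounds that is independent of $p$ and $m$ is therefore enough, whereas $O(\log\log m)$ rounds suffice by Theorem~\ref{thm:fixed}. For $T=1$, the same threshold $p=4$ appears in the analysis of Laplacian smoothing in \cite{GBT21}.

\section{Conclusion}

For balls of smooth Banach spaces, the entropy exponent and the smoothness exponent together determine what a least squares solver can achieve. Self-distillation attains this rate with very few calls, and the rate is minimax whenever $p(2-q)<2q$. We have not determined whether the logarithm on the boundary $p(2-q)=2q$ is necessary. Our lower bound concerns oracle access and uses a class that depends on $n$, so an algorithm that exploits the description of a particular class may do better. Classes that are not symmetric, such as those in shape-constrained regression, are not covered.

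\appendix

\section{Proofs of the Upper Bounds}

We use the Gaussian concentration and Poincar\'e inequalities \cite{BLM13} in the following form. If $H:\R^m\to\R$ is $1$-Lipschitz for $|\cdot|$, then for $s\ge0$,
\begin{equation}
\label{eq:conc}
\Pr\{H(\xi)\le\E H(\xi)-s\}\le e^{-s^2/(2\nu^2)},\qquad \operatorname{Var}H(\xi)\le\nu^2 .
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:basic}]
(a) A uniformly smooth Banach space is reflexive, so $\F$ is weakly compact. Point evaluations are continuous because $\F$ is uniformly bounded. Hence $\K$ is compact, and $\|u\|_\K$ is the attained minimum of $\|f\|$ over functions with values $u$. This identifies the fitted values of \eqref{eq:pen}. Applying \eqref{eq:smooth} to preimages of minimal norm shows that $\|\cdot\|_\K$ is $(q,S)$-smooth.

(b) $\fit_\lambda$ is the proximal map of an even, closed, proper convex function, so it is odd and $1$-Lipschitz. The inequality follows by comparing the objective with its value at $u=0$.

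(c) For $\rho>0$, one ERM call gives $\pi_\rho\triangleq\Pi_{\rho\K}(y)=\rho\,\Pi_\K(y/\rho)$, and $|\pi_\rho|\le|y|$. The function $g(\rho)\triangleq|y-\pi_\rho|^2+\lambda\rho^q$ is strictly convex. Its minimum equals that of the objective defining $u^*\triangleq\fit_\lambda(y)$, and is attained at $\rho^*=\|u^*\|_\K\le\bar\rho\triangleq(|y|^2/\lambda)^{1/q}$. Ternary search with $O(\log(2/\eta))$ calls finds a subinterval of $[0,\bar\rho]$ that contains $\rho^*$ and has length at most $\eta^2\bar\rho/2$. Let $\rho$ be its right endpoint. The objective is strongly convex and $|y-\pi_\rho|$ is nonincreasing in $\rho$, so
\[
|\pi_\rho-u^*|^2\le g(\rho)-g(\rho^*)\le\lambda\big(\rho^q-(\rho^*)^q\big)\le q\lambda\bar\rho^{\,q}\eta^2/2\le\eta^2|y|^2 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:signal}]
Let $J=\|\cdot\|_\K^q$. Take any $y,y'\in\R^m$, and put $u=\fit_\lambda(y)$ and $v=\fit_\lambda(y')$. By optimality, $g\triangleq2(y-u)/\lambda\in\partial J(u)$ and $h\triangleq2(y'-v)/\lambda\in\partial J(v)$. Therefore
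\begin{align*}
J(v+\theta)&\ge J(u)-\langle g,u-v-\theta\rangle,\\
J(u)&\ge J(v)+\langle h,u-v\rangle,\\
J(v-\theta)&\ge J(v)-\langle h,\theta\rangle .
\end{align*}
All terms are finite. Adding the three inequalities and using smoothness gives
\[
-\langle g-h,u-v-\theta\rangle\le J(v+\theta)+J(v-\theta)-2J(v)\le2SJ(\theta).
\]
Since $y-y'-\theta=(u-v-\theta)+\frac\lambda2(g-h)$, we obtain
\[
|y-y'-\theta|^2\ge|u-v-\theta|^2+\lambda\langle g-h,u-v-\theta\rangle\ge|u-v-\theta|^2-2\lambda SJ(\theta).
\]
Apply this with $y=\Phi_{t-1}(\theta+z)$, $y'=\Phi_{t-1}(z)$ and $\lambda=\lambda_t$, and sum over $t$. For $t=1$ the left side is zero.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:noise}]
Write $v_t=\Phi_t(\xi)$. By Markov's inequality, $|v_{t-1}|\le2a_{t-1}$ with probability at least $1/2$. On that event $v_t\in\mathcal A_t$, by Proposition~\ref{prop:basic}(b). Let $N=N(\mathcal A_t,\epsilon)$. Some center $c$ of a minimal cover then satisfies $\Pr\{|v_t-c|\le\epsilon\}\ge1/(2N)$. The function $\xi\mapsto|\Phi_t(\xi)-c|$ is $1$-Lipschitz, so \eqref{eq:conc} forces
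\[
\E|v_t-c|\le\epsilon+\nu\sqrt{2\log(2N)} .
\]
As $\Phi_t$ is odd, $v_t$ and $-v_t$ have the same law. Hence
\[
a_t\le\tfrac12\E\big(|v_t-c|+|v_t+c|\big)=\E|v_t-c| .
\]
The last claim is the variance bound in \eqref{eq:conc}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fixed}]
We first derive \eqref{eq:rec}. If $a_{t-1}=0$, then $a_t=0$. Otherwise take $\epsilon=\delta^{1/2}\rho_t^{p/(2+p)}$. Since $1/m=\delta^{1+p/2}$,
\[
\frac1m\log N(\mathcal A_t,\epsilon)\le\frac Am\Big(\frac{\rho_t}{\epsilon}\Big)^p=A\epsilon^2 .
\]
Proposition~\ref{prop:noise} and $1/m\le\delta$ give $a_t^2\le(2+4\sigma^2A)\epsilon^2+3\sigma^2\delta$. Here $\epsilon^2=\delta(4a_{t-1}^2/\lambda_t)^\gamma$ and $\gamma<2$. Thus \eqref{eq:rec} holds with $C_0=16(2+4\sigma^2A)+3\sigma^2$.

By \eqref{eq:decomp} and the last claim of Proposition~\ref{prop:noise}, it suffices to find penalties with $a_T^2=O(\delta)$ and $\sum_t\lambda_t=O(\psi_m)$, because $\delta=O(\psi_m)$ in all three cases.

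\emph{Case $\gamma<1$.} Let $T$ be the least positive integer with $\gamma^T\log(\sigma^2m)\le1$, and let $\lambda_t=\delta e^{t-T}$. Then $\sum_t\lambda_t\le2\delta$. Put $l_t=\log\max\{1,a_t^2/\delta\}$, so that $\gamma^Tl_0\le1$. By \eqref{eq:rec},
\[
l_t\le\log C_0+\gamma(l_{t-1}+T-t).
\]
Unrolling gives $l_T\le1+\sum_{j\ge0}\gamma^j(\log C_0+\gamma j)$. This bound is finite and does not depend on $m$.

\emph{Case $\gamma=1$.} Let $T=\lceil\log_2(2m)\rceil$ and $\lambda_t=2C_0\delta$. Then $a_t^2\le\max\{C_0\delta,a_{t-1}^2/2\}$, so $a_T^2\le\max\{C_0\delta,\sigma^2/m\}=C_0\delta$.

\emph{Case $\gamma>1$.} Now $\psi_m^\gamma=\delta$. With $\lambda_t=D\psi_me^{-t}$, the recurrence becomes
\[
a_t^2\le\max\big\{C_0\delta,\ C_0(e^ta_{t-1}^2/D)^\gamma\big\}.
\]
Let $\beta=(1+\gamma)/2$ and $b_t=\sigma^2\exp(1-\beta^t)$. Then
\[
\frac{C_0(e^tb_{t-1}/D)^\gamma}{b_t}=C_0D^{-\gamma}(e\sigma^2)^{\gamma-1}\exp\big(\gamma t-(\gamma-\beta)\beta^{t-1}\big).
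\]
As $1<\beta<\gamma$, we can choose $D$, independently of $m$, so that this ratio is at most $1$ for all $t\ge1$. Let $T$ be the least positive integer with $b_T\le C_0\delta$, so that $T=O(\log\log m)$. Induction from $a_0^2\le b_0$ gives $a_t^2\le b_t$ for $t<T$, and then $a_T^2\le C_0\delta$. Finally, $\sum_t\lambda_t\le D\psi_m$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:instance}]
All implicit constants in this proof are universal. Since $\mathfrak M\le\sigma^2=m\nu^2$, the grid contains a least index $j^*$ with $\mu\triangleq\mu_{j^*}\ge128\,\mathfrak M$. It satisfies $\nu^2\le\mu\le\nu^2+256\,\mathfrak M$.

\emph{The penalty $\mu$ removes the noise.} Take a maximal $\sqrt\mu/4$-separated subset of $\K_\mu\triangleq\{u\in\K:|u|\le\sqrt\mu\}$, and let $N$ be its size. For each of its points $\theta$, the Kullback--Leibler divergence of the law of $\theta+\xi$ from that of $\xi$ is at most $\mu/(2\nu^2)$. If $N\ge2$, Fano's inequality \cite{Tsy09} gives
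\[
\frac\mu{128}\ge\mathfrak M\ge\frac\mu{64}\Big(1-\frac{\mu/(2\nu^2)+\log2}{\log N}\Big).
\]
In all cases, therefore, $\log N(\K_\mu,\sqrt\mu/4)\le\log N\le\mu/\nu^2+2\log2$. For the constant penalty $\mu$ we have $\rho_t=2a_{t-1}/\sqrt\mu$ and $\mathcal A_t=\rho_t\K_\mu$. Proposition~\ref{prop:noise} with $\epsilon=a_{t-1}/2$ gives $a_t\le a_{t-1}/2+3\sqrt\mu$. Hence $a_T\le7\sqrt\mu$ and $\E|\Phi^{j^*}(\xi')|^2\le50\mu$.

\emph{The selected penalty is as good.} Let $\alpha_j=\E|\Phi^j(\xi)|$ and
\[
\Delta=\max_j\big(\alpha_j-|\Phi^j(\xi')|-\sqrt{\mu_j}/2\big)_+ .
\]
By \eqref{eq:conc}, $\Pr\{\Delta>s\}\le e^{-s^2/(2\nu^2)}\sum_je^{-2^j/8}$, so $\E\Delta^2=O(\nu^2)$. The definition of $\hat\jmath$ gives
\[
\alpha_{\hat\jmath}+\sqrt{\mu_{\hat\jmath}}/2\le\Delta+|\Phi^{\hat\jmath}(\xi')|+\sqrt{\mu_{\hat\jmath}}\le\Delta+|\Phi^{j^*}(\xi')|+\sqrt\mu .
\]
Thus $\E(\alpha_{\hat\jmath}^2+\mu_{\hat\jmath})=O(\mu)$. Apply \eqref{eq:decomp} conditionally on $\xi'$. Projection onto $\K$ does not increase the error, so the risk is $O(ST(\nu^2+\mathfrak M))$.

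\emph{Removing $\nu^2$.} Let $d=\max_{u\in\K}|u|$. Testing $\theta$ against $-\theta$, where $|\theta|=\min\{\nu,d\}$, shows that $\mathfrak M\ge\min\{\nu^2,d^2\}/7$. If $d\ge\nu$, then $\nu^2\le7\mathfrak M$ and we are done. Otherwise the error is at most $4d^2\le28\,\mathfrak M$, because $\hat\theta\in\K$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:gauss}]
Let $\phi$ be the standard normal density. Put $\vartheta=\theta/\sigma$, $c=2/\sigma$ and $h(x)=\sin(cx)/c$, so that $|\vartheta|\le c\le1$. The probability in \eqref{eq:flip} is affine in $W$, and $h$ is odd. It follows that $Z/\sigma$ has the density $\phi(x)(1+\vartheta h(x))$.

Let $\mathrm{KL}$ be the divergence of this law from $\mathcal N(\vartheta,1)$, and let $g$ be standard normal. By Jensen's inequality and the identity $\phi(x)^2/\phi(x-\vartheta)=e^{\vartheta^2}\phi(x+\vartheta)$,
\[
\mathrm{KL}\le\log\int\frac{\phi(x)^2(1+\vartheta h(x))^2}{\phi(x-\vartheta)}\,dx=\vartheta^2+\log\E\big(1+\vartheta h(g-\vartheta)\big)^2 .
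\]
Since $|h(x)|\le|x|$, we have $\E h(g-\vartheta)^2\le1+c^2$. Also,
\[
-\vartheta\,\E h(g-\vartheta)=e^{-c^2/2}\,\frac{\vartheta\sin(c\vartheta)}{c}\ge\Big(1-\frac{c^2}2\Big)\Big(1-\frac{c^2}6\Big)\vartheta^2\ge\Big(1-\frac{2c^2}3\Big)\vartheta^2 .
\]
Expanding the square and using $\log(1+x)\le x$ gives $\mathrm{KL}\le\frac73c^2\vartheta^2\le12\,\theta^2/\sigma^4$. Talagrand's inequality \cite{Tal96} states that any law can be coupled with a normal law of unit variance so that the mean squared difference is at most $2\,\mathrm{KL}$. Rescaling by $\sigma$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:compare}]
Let $X_1',\dots,X_m'$ be a second independent sample, and write $|\cdot|_X$ and $|\cdot|_{X'}$ for the two empirical norms. By Jensen's inequality it suffices to bound $\E\sup_g(|g|_{X'}^2-8|g|_X^2)$ over $g\in\F-f^*$. Condition on the unordered pairs $\{X_i,X_i'\}$. The order within each pair is then given by an independent fair sign.

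Take an $\epsilon$-cover $\mathcal H$ of $\F-f^*$ on the $2m$ points, with at most $\exp(A\epsilon^{-p})$ elements, and clip their values to $[-2,2]$. Each $g$ has some $h\in\mathcal H$ with $|g-h|_X^2+|g-h|_{X'}^2\le2\epsilon^2$. From $|g|_{X'}^2\le2|h|_{X'}^2+2|g-h|_{X'}^2$ and $|h|_X^2\le2|g|_X^2+2|g-h|_X^2$ we get
\[
|g|_{X'}^2-8|g|_X^2\le2\big(|h|_{X'}^2-2|h|_X^2\big)+16\epsilon^2 .
\]
For fixed $h$, the quantity $m(|h|_{X'}^2-2|h|_X^2)$ is a sum of independent terms $U=\pm\frac32(a-b)-\frac12(a+b)$, where $a,b\in[0,4]$ are the values of $h^2$ on a pair. Since $(a-b)^2\le4(a+b)$,
\[
\E e^{U/9}\le\exp\Big(\frac{(a-b)^2}{72}-\frac{a+b}{18}\Big)\le1 .
\]
Hence $\E\max_{h\in\mathcal H}(|h|_{X'}^2-2|h|_X^2)\le9A\epsilon^{-p}/m$. Take $\epsilon=m^{-1/(2+p)}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $E_k=\E\|f_k-f^*\|_P^2$. Condition on $f_{k-1}$ and on the inputs of batch $k$. Let $\K$ be the restriction of $\F$ to these inputs, and identify functions with their vectors of values there. The residuals $W_i$ are independent and lie in $[-2,2]$, and their mean vector is $\theta=f^*-f_{k-1}\in2\K$. Applying Proposition~\ref{prop:gauss} to each coordinate couples $Z$ with $Z'\sim\mathcal N(\theta,\sigma^2I)$ so that $\E|Z-Z'|^2\le24|\theta|^2/\sigma^2$.

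On the batch, $f_k=\Pi_\K(f_{k-1}+\Phi_T(Z))$ and $f^*=f_{k-1}+\theta\in\K$. Since $\Pi_\K$ and $\Phi_T$ are $1$-Lipschitz,
\begin{equation}
\label{eq:batch}
|f_k-f^*|\le|\Phi_T(Z)-\theta|\le|Z-Z'|+|\Phi_T(Z')-\theta| .
\end{equation}
The batch is independent of $f_{k-1}$, so $|\theta|^2$ has unconditional mean $E_{k-1}$. Theorem~\ref{thm:fixed} now gives
\[
\E|f_k-f^*|^2\le\frac{48}{\sigma^2}E_{k-1}+2C_1S\psi_{m_k}.
\]
As $f_k\in\F$ and $8\cdot48/40^2<1/4$, Proposition~\ref{prop:compare} yields
\[
E_k\le\tfrac14E_{k-1}+C_2S\psi_{m_k},
\]
where $C_2$ depends only on $p,q,A$. The sequence $m\psi_m$ is nondecreasing, so $\psi_{m_{k-1}}\le2\psi_{m_k}$. For $k\ge2$ it follows that $E_k/\psi_{m_k}\le\frac12E_{k-1}/\psi_{m_{k-1}}+C_2S$. Together with $E_1\le4$ this gives $E_L=O(S\psi_{m_L})$. Finally, $n/4\le m_L\le n$, so $\psi_{m_L}\le4\psi_n$.

Each batch uses $T+1$ calls, which gives the stated totals. To use ERM calls alone, replace each round by Proposition~\ref{prop:basic}(c) with $\eta=1/(Tm_k)$. All computed iterates have $|\cdot|$-norm at most $|Z|$, and the exact rounds are $1$-Lipschitz. The final iterate is therefore within $|Z|/m_k$ of $\Phi_T(Z)$. We add this error to the last term of \eqref{eq:batch}. Since $\E|Z|^2=\sigma^2$, only $C_2$ changes.
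\end{proof}

\section{Proofs of the Lower Bounds}

In this section a function on $\{1,\dots,n\}$ is a vector in $\R^n$. The product $w\cdot f$ and the norms $\|\cdot\|_p$ are not normalized, and $\mathbb B_p$ is the unit ball of $\|\cdot\|_p$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $p'=p/(p-1)\in(1,2)$ and $r=q/(q-1)>2$. Set
\[
\alpha^2=\frac{n^{-q/p}}{10p},\qquad M=\alpha n^{1/p},\qquad\tau=5p\,\alpha M=\tfrac12n^{-(q-1)/p}.
\]
Then $M^2=n^{(2-q)/p}/(10p)$. Using $(r-2)(q-1)=2-q$, we find
\begin{equation}
\label{eq:params}
\alpha\le\tau\le\tfrac12,\qquad(2\tau)^{r-2}M^2=\frac1{10p}\le1 .
\end{equation}

\emph{Step 1: the classes.} For $s\in\{-1,1\}^n$ let $a(w)=\|w\|_{p'}$ and $b(w)=\alpha|w\cdot s|$. By H\"older's inequality, $b\le Ma$. Define the norm
\[
\|w\|_{s,*}=\max\Big\{a(w),\ \big((1-\tau^r)a(w)^r+b(w)^r\big)^{1/r}\Big\}.
\]
Let $\|\cdot\|_s$ be its dual norm, with unit ball $\F_s$. The support function of $\F_s$ is $\|\cdot\|_{s,*}$, which lies between $\max\{a,b\}$ and $a+b$. Hence
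\begin{equation}
\label{eq:incl}
\mathbb B_p\cup\{\alpha s\}\subset\F_s\subset\mathbb B_p+\{t\alpha s:|t|\le1\}.
\end{equation}
The definition also shows that
\begin{equation}
\label{eq:flat}
b(w)\le\tau a(w)\quad\Longrightarrow\quad\|w\|_{s,*}=a(w).
\end{equation}
Since $\alpha\le\tau$, this applies to the coordinate vectors. Thus $\F_s\subset[-1,1]^n$.

\emph{Step 2: entropy.} Let $\pi$ be any probability vector, with coordinates ordered so that $\pi_1\ge\pi_2\ge\cdots$. Then $\pi_i\le1/i$. Fix an integer $k\ge1$, padding vectors with zeros if $k>n$. Given $f\in\mathbb B_p$, round $f_i$ toward zero to an integer multiple $z_ih_i$ of $h_i=(i/k^2)^{1/p}$ for $i\le k$, and replace it by zero for $i>k$. By H\"older's inequality, the squared error in $L^2(\pi)$ is at most
\[
\sum_{i\le k}\frac{h_i^2}i+\Big(\sum_{i>k}i^{-p/(p-2)}\Big)^{(p-2)/p}\le\frac p2k^{-2/p}+\frac p2k^{-2/p}=p\,k^{-2/p}.
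\]
The integers satisfy $\sum_ii|z_i|\le k^2\sum_i|z_ih_i|^p\le k^2$. The number of such vectors $z$ is at most
\[
e^k\prod_{i=1}^k\sum_{z\in\mathbb Z}e^{-i|z|/k}\le e^k\prod_{i=1}^k\frac{3k}i\le e^{4k}.
\]
For $\epsilon<1$, the choice $k=\lceil(2\sqrt p/\epsilon)^p\rceil$ covers $\mathbb B_p$ at scale $\epsilon/2$. The segment in \eqref{eq:incl} is covered at that scale by at most $3/\epsilon$ points. The entropy of $\F_s$ is therefore at most $9(4p)^{p/2}\epsilon^{-p}$. For $\epsilon\ge1$ one ball suffices.

\emph{Step 3: smoothness.} Write
\[
\Psi(w)\triangleq\|w\|_{s,*}^r=(1-\tau^r)a(w)^r+\max\{\tau^ra(w)^r,\ b(w)^r\}.
\]
Both summands are convex. Fix $w,h\in\R^n$, and put
\[
\Delta=\Psi(w+h)+\Psi(w-h)-2\Psi(w),\qquad\bar a=\max\{a(w),a(h)\},\qquad\mu=\frac1{p-1}<1 .
\]
The uniform convexity inequality for $\ell_{p'}$ \cite{BCL94} states that $\frac12(a(w+h)^2+a(w-h)^2)\ge a(w)^2+\mu a(h)^2$. Since $r>2$, Jensen's inequality gives
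\[
\tfrac12\big(a(w+h)^r+a(w-h)^r\big)\ge\big(a(w)^2+\mu a(h)^2\big)^{r/2}\ge a(w)^r+\mu^{r/2}a(h)^2\bar a^{\,r-2}.
\]
As $1-\tau^r\ge1/2$, the first summand of $\Psi$ yields
\begin{equation}
\label{eq:curv}
\Delta\ge\mu^{r/2}a(h)^2\bar a^{\,r-2}\ge\mu^{r/2}a(h)^r .
\end{equation}
We claim that $\Delta\ge\mu^{r/2}b(h)^r$ as well. If $b(h)\le2\tau\bar a$, then \eqref{eq:params} gives
\[
b(h)^r\le(2\tau\bar a)^{r-2}M^2a(h)^2\le\bar a^{\,r-2}a(h)^2,
\]
and the claim follows from \eqref{eq:curv}. If $b(h)>2\tau\bar a$, we use the second summand of $\Psi$ and the scalar inequality $|x+y|^r+|x-y|^r\ge2|x|^r+2|y|^r$:
\[
\Delta\ge b(w+h)^r+b(w-h)^r-2b(w)^r-2\tau^ra(w)^r\ge(2-2^{1-r})\,b(h)^r\ge b(h)^r .
\]
This proves the claim. Since $\Psi\le a^r+b^r$, we conclude that $\Delta\ge2\kappa\Psi(h)$ with $\kappa=\mu^{r/2}/4$.

The convex conjugate of $\Psi/r$ is $J=\|\cdot\|_s^q/q$. Writing the two dual variables as $w+h$ and $w-h$, we obtain
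\begin{align*}
J(f+g)+J(f-g)&=\sup_{w,h}\Big\{2w\cdot f+2h\cdot g-\frac{\Psi(w+h)+\Psi(w-h)}r\Big\}\\
&\le2J(f)+2\sup_h\Big\{h\cdot g-\frac{\kappa\Psi(h)}r\Big\}=2J(f)+2\kappa^{1-q}J(g).
\end{align*}
Here $\kappa^{1-q}=4^{q-1}(p-1)^{q/2}\le4p$. Thus $\F_s\in\Fam(p,q,A,S)$.

\emph{Step 4: the oracle.} For each call $(\ell,\varphi)$, fix a minimizer $f^\circ$ of $\ell+\varphi(\|\cdot\|_p)$, which we call the reference answer. It exists because $\ell\ge0$ and $\varphi$ is coercive and lower semicontinuous. As $\ell$ is finite everywhere, the subdifferential sum rule provides a vector $w$ such that $f^\circ$ minimizes both $\ell(f)+w\cdot f$ and $\varphi(\|f\|_p)-w\cdot f$. Fix this $w$ too. Neither choice depends on $s$.

Suppose that $b(w)\le\tau a(w)$. By \eqref{eq:flat}, every $f$ satisfies
\[
\varphi(\|f\|_s)-w\cdot f\ge\inf_{t\ge0}\{\varphi(t)-t\,a(w)\}=\varphi(\|f^\circ\|_p)-w\cdot f^\circ\ge\varphi(\|f^\circ\|_s)-w\cdot f^\circ .
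\]
The last step holds because $\|\cdot\|_s\le\|\cdot\|_p$ and $\varphi$ is nondecreasing. Adding $\ell(f)+w\cdot f\ge\ell(f^\circ)+w\cdot f^\circ$ shows that $f^\circ$ is also a correct answer for $\F_s$. We let the oracle for $\F_s$ return the reference answer whenever it is correct.

\emph{Step 5: the direction stays hidden.} Draw $s$ uniformly at random. Let $X$ be uniform, and let $Y\in\{-1,1\}$ have conditional mean $\alpha s_X$. Then $f^*=\alpha s\in\F_s$. Let $n_j$ be the number of examples with input $j$, and let $D_j$ be the sum of their labels. Given the data, the signs $s_j$ are independent with means $\bar s_j=\tanh(D_j\operatorname{artanh}\alpha)$. By subadditivity of $\tanh$ on $[0,\infty)$, we have $|\bar s_j|\le\alpha n_j$.

From $\E e^{n_j}\le e^{e-1}$ and $x^p\le(p/e)^pe^x$ we get $\E n_j^p\le p^p$. By Markov's inequality, $\|\bar s\|_p\le4pM$ except with probability $4^{-p}\le1/16$. Fix data for which this holds, and let $w$ be any vector determined by the data and the learner's randomness. Then $|w\cdot\bar s|\le4pMa(w)$. Since $\|w\|_2\le a(w)$, Hoeffding's inequality gives $|w\cdot(s-\bar s)|\le Ma(w)$ except with conditional probability $2e^{-M^2/2}$. Outside that event,
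\[
b(w)\le(4p+1)\alpha M\,a(w)\le\tau a(w).
\]

Now run the learner with reference answers. Its calls, their vectors $w$ and its output $\hat f^\circ$ are determined by the data and its randomness. It makes at most $e^{M^2/2}/64$ calls. By Step 4 and a union bound, this run coincides with the run against the oracle for $\F_s$, except with probability at most $1/16+1/32$.

\emph{Step 6: the risk.} Let $U\in[0,1]$ be the fraction of points $j$ with $n_j=0$ and $\hat f^\circ_js_j\le0$. Unobserved signs remain uniform given the data, so $\E U\ge\frac12(1-1/n)^n\ge1/8$. When the two runs coincide, the squared error is at least $\alpha^2U$. The risk averaged over $s$ is therefore at least
\[
\alpha^2\Big(\frac18-\frac3{32}\Big)=\frac{n^{-q/p}}{320\,p},
\]
and some $s$ attains at least this value.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:rate}]
The upper bound is Theorem~\ref{thm:main}. If $\gamma>1$, then $q<2$, and Theorem~\ref{thm:lower} gives the lower bound for all large $n$. It remains to prove a lower bound of order $n^{-2/(2+p)}$.

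Let $d=\lceil n^{p/(2+p)}\rceil$ and $\F=\mathbb B_p\subset\R^d$. Step 2 above bounds its entropy. Its norm is $(2,p-1)$-smooth, and hence $(q,p)$-smooth by concavity and subadditivity of $x\mapsto x^{q/2}$. Take uniform inputs, labels in $\{-1,1\}$, and $f^*\in\{-h,h\}^d$ with $h=d^{-1/p}/4$. Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $3nh^2/d\le3/16$. By Assouad's lemma \cite{Tsy09}, every estimator has worst-case risk $\Omega(h^2)=\Omega(n^{-2/(2+p)})$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:example}]
The worst-case risk equals
\[
\max_kk^{-2/p}(1-B_k)^2+\frac{\sigma^2}m\sum_kB_k^2 .
\]
Let $\Lambda=\sum_t\lambda_t$, $\omega=m^{-2/p}$ and $\Lambda_0=\omega^{2T/(2T+1)}\in[\omega,1]$. If $\Lambda\ge\Lambda_0$, take $k=\lceil\Lambda_0^{-p/2}\rceil\le m$. Then $B_k\le(1+\Lambda k^{2/p})^{-1}\le1/2$, so the first term is at least $2^{-2-2/p}\Lambda_0$. If $\Lambda<\Lambda_0$, then $B_k\ge(1+\Lambda_0/\omega)^{-T}\ge(\omega/(2\Lambda_0))^T$ for every $k$. The second term is then at least $4^{-T}\sigma^2\Lambda_0$.
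\end{proof}

\end{document}
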